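# The Limit Law of the Mean Variance Test Bounds Its Null Distribution for All Class Sizes and All Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean variance (MV) test of Cui and Zhong checks whether a continuous predictor is independent of a response with $R$ classes. Its p-value comes from the limit law $K_{R-1}=\sum_{j\ge1}\chi_j^2(R-1)/(\pi^2j^2)$. In variable selection this law is used far out in the tail, where a limit theorem gives no protection. We prove that it bounds the exact null distribution, with no condition on the sample size, the number of classes, the class sizes or the level. First, the moment generating function of the MV statistic, normalized to have mean $(R-1)/6$, is at most that of $K_{R-1}$ at every positive argument. This inequality is best possible and extends to every regression design. Second, the null tail is at most an absolute constant times the tail of $K_{R-1}$, at every threshold. Both results hold for averages over arbitrarily dependent predictors. Third, for a continuous response, the Blum–Kiefer–Rosenblatt statistic obeys the same kind of tail bound with respect to its own limit law. As an application, we obtain explicit critical values that control the familywise error rate in finite samples for any number of predictors.

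## 1. Introduction

Tests of independence are now often run by the thousand, one for each gene or marker, and each at a very small level. Resampling is expensive at such levels, so a rank test with an explicit null law is attractive. The question is whether that law can be trusted there.

Let $X$ be continuous and let $Y$ have $R$ classes. Cui and Zhong (2018) built a test on the MV index of Cui, Li and Zhong (2015). Their statistic $T_n$ is a version of the $R$-sample Cramér–von Mises statistic of Kiefer (1959). Under independence, and for fixed $R$, it converges in distribution to $K_{R-1}$, where

$$K_d=\sum_{j\ge1}\lambda_j\chi_j^2(d),\qquad \lambda_j=\frac1{\pi^2j^2},\tag{1.1}$$

and the chi-square variables are independent. They also obtained a normal limit for diverging $R$, under a condition that forces $R=o(n^{1/3})$. In their application, however, (1.1) is used with $n=62$ at level $2.5\times10^{-5}$.

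Existing theory covers such use only in part. For one-sample statistics, Inglot and Ledwina (1990) derived deviation bounds from strong approximation, and Csörgő and Faraway (1996) studied a correction to the limit law. Drton, Han and Shi (2020) proved a moderate deviation theorem for degenerate U-statistics. It justifies maximum-type tests based on Hoeffding's and related rank correlations in dimension $p$ when $\log p=o(n^{1/8-\epsilon})$. General inequalities for quadratic permutation statistics (Kim, Balakrishnan and Wasserman, 2022; Zou, Xu, Ding and Han, 2026) hold in finite samples, but are not designed to reproduce the exponent of the limit law. The exponential bound of Cui, Li and Zhong (2015) is informative only when $T_n$ exceeds a multiple of $\sqrt{nR\log n}$.

A few classical statistics admit a much stronger conclusion: the limit law itself is a finite-sample bound. Massart (1990) proved this for the one-sided Kolmogorov–Smirnov statistic. Pinelis (1994), following Eaton and Efron (1970), proved it up to a constant factor for a self-normalized form of Hotelling's statistic under symmetry.

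In this paper we prove results of that kind for rank tests of independence. (1) The moment generating function of $nT_n/(n+1)$ is at most that of $K_{R-1}$, and the analogous inequality holds for every regression design. (2) The tail of $T_n$ is at most an absolute constant times that of $K_{R-1}$. Here $R$ may be as large as $n$, and the classes may be arbitrarily unbalanced. (3) The tail of the statistic of Blum, Kiefer and Rosenblatt (1961) is at most an absolute constant times the tail of its limit.

Section 2 represents the MV statistic as a conditional expectation. Section 3 states the main results, Section 4 applies them to variable selection, and Section 5 discusses what remains open. The proofs are in the Appendix.

## 2. Mean Variance Statistic

Let $(X_i,Y_i)$, $1\le i\le n$, be a random sample, and let $X$ have a continuous distribution function $F$. The null hypothesis $H_0$ is that $X$ and $Y$ are independent. We condition on the labels and suppose that there are $R\ge2$ nonempty classes, of sizes $n_1,\dots,n_R$. The bounds below increase with $R$, so they also hold unconditionally and when some classes are empty.

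Write $\hat F_r$ and $\hat F$ for the empirical distribution functions of class $r$ and of the pooled sample. The MV statistic and its normalized version are

$$T_n=\sum_{r=1}^R\sum_{i=1}^n\frac{n_r}{n}\{\hat F_r(X_i)-\hat F(X_i)\}^2,\qquad T_n^*=\frac{n}{n+1}T_n .$$

It is useful to allow a general design. Put $U_i=F(X_i)$, $e_j(u)=\sqrt2\cos\pi ju$, $\mathbf e_j=(e_j(U_i))_{i\le n}$ and $\mathbf I_k=(I\{X_i\le X_k\})_{i\le n}$. For a positive semidefinite $n\times n$ matrix $P$ depending only on the responses, define

$$T_P=\frac1{n+1}\sum_{k=1}^n\mathbf I_k'P\,\mathbf I_k,\qquad Q_P=\sum_{j\ge1}\lambda_j\,\mathbf e_j'P\,\mathbf e_j .$$

If $P$ is the orthogonal projection onto the vectors that are constant on each class and sum to zero, then $\operatorname{tr}P=R-1$ and $T_P=T_n^*$. In this case $\mathbf I_k'P\,\mathbf I_k\le n/4$, so

$$T_n\le T_n^*+1/4.\tag{2.1}$$

**Lemma 2.1.** *If $P\mathbf 1=0$, then under $H_0$ the statistic $T_P$ is the conditional expectation of $Q_P$ given the ranks of $X_1,\dots,X_n$.*

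Since $\sum_j\lambda_j=1/6$, it follows that $ET_n^*=(R-1)/6=EK_{R-1}$.

## 3. Main Results

### 3.1 Domination of the Moment Generating Function

Put $t_*=\pi^2/2$. For $0\le t<t_*$ we have $Ee^{tK_d}=e^{d\psi(t)}$, where

$$\psi(t)=-\frac12\sum_{j\ge1}\log(1-2t\lambda_j)=\frac12\log\frac{\sqrt{2t}}{\sin\sqrt{2t}} .$$

**Theorem 3.1.** *Let $P$ be symmetric with eigenvalues in $[0,1]$. Under $H_0$, for $0\le t<t_*$,*

$$Ee^{tQ_P}\le e^{\operatorname{tr}(P)\psi(t)}.$$

*If $P\mathbf 1=0$, the same bound holds for $T_P$. In particular, for all $R$ and all class sizes,*

$$Ee^{tT_n^*}\le Ee^{tK_{R-1}}.\tag{3.1}$$

By Kiefer's limit theorem and Fatou's lemma, the right side of (3.1) is exactly the supremum of the left side over the class sizes. If $P$ projects onto any $d$ linearly independent centered regressors, the theorem compares $T_P$ with $K_d$, and no condition on the leverages is needed.

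### 3.2 Domination of the Tail

Markov's inequality applied to (3.1) overstates the tail of $K_{R-1}$ by an unbounded factor. The next theorem removes that factor, uniformly in $R$.

**Theorem 3.2.** *There is an absolute constant $C$ such that, under $H_0$, for all $R$, all class sizes and all $x$,*

$$\mathbb P(T_n\ge x)\le C\,\mathbb P(K_{R-1}\ge x).\tag{3.2}$$

*Both (3.1) and (3.2) also hold for any fixed convex combination of the MV statistics of several continuous predictors, provided that each is independent of $Y$. The predictors may depend on one another arbitrarily.*

Thus the p-value of Cui and Zhong, without modification, is at most $\alpha$ with null probability at most $C\alpha$, for every $\alpha$. The last assertion supplies a null bound in every dimension for the aggregated statistic proposed at the end of their paper. It involves no loss for dependence, since identical predictors reduce it to the univariate case.

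### 3.3 Implementation

By (3.1) and Markov's inequality,

$$p^*=\inf_{0\le t<t_*}\left(\frac{\sqrt{2t}}{\sin\sqrt{2t}}\right)^{(R-1)/2}e^{-tT_n^*}\tag{3.3}$$

satisfies $\mathbb P(p^*\le\alpha)\le\alpha$ under $H_0$. Computing it requires only a one-dimensional convex minimization.

There is also a closed form. The series of $\psi$ gives $\psi(t)\le t/6+t^2/\{90(1-t/t_*)\}$. The usual optimization over $t$ then yields, for every $u>0$,

$$\mathbb P\left(T_n^*\ge\frac{R-1}6+\sqrt{\frac{2(R-1)u}{45}}+\frac{2u}{\pi^2}\right)\le e^{-u}.\tag{3.4}$$

The three terms carry the mean, the variance and the tail rate of $K_{R-1}$.

### 3.4 A Continuous Response

When $Y$ is also continuous, discretization can be avoided by using the Blum–Kiefer–Rosenblatt statistic

$$B_n=n\iint\{\hat F_{XY}(x,y)-\hat F_X(x)\hat F_Y(y)\}^2\,d\hat F_X(x)\,d\hat F_Y(y).$$

Its null limit is $B_\infty=\sum_{j,k\ge1}\lambda_j\lambda_k\chi^2_{jk}(1)$.

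**Theorem 3.3.** *There is an absolute constant $C$ such that, under $H_0$, $\mathbb P(B_n\ge x)\le C\,\mathbb P(B_\infty\ge x)$ for all $n$ and $x$.*

## 4. Application to Variable Selection

Suppose that $p$ continuous predictors are each tested against $Y$. Select those whose p-value (3.3) is at most $\alpha/p$. The probability of selecting any predictor that is independent of $Y$ is then at most $\alpha$. This holds for all $n$, $R$ and $p$, under any dependence among the predictors. If the limiting p-values of $T_n$ or $B_n$ are used instead, Theorems 3.2 and 3.3 bound that probability by $C\alpha$.

In the colon cancer example of Cui and Zhong, $R=2$, $p=2000$ and $\alpha=0.05$. Taking $t=4.72$ in (3.3) shows that the rule $T_n^*\ge2.65$ controls the familywise error rate at $0.05$, whatever the numbers of tumor and normal samples. The limiting critical value is about $1.87$.

## 5. Discussions

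We have shown that the limit law of the MV test controls its size without any growth condition. Two questions remain.

First, we have not computed the constant in (3.2). It must exceed one, since $T_n$ is a positive constant when $n=R=2$. Whether the constant one suffices for $T_n^*$ at all sufficiently small levels is open.

Second, let $P$ have eigenvalues $\nu_k$. It is natural to ask whether $\log Ee^{tQ_P}\le\sum_k\psi(t\nu_k)$. Theorem 3.1 proves this for projections, but gives a weaker bound for other matrices.

## Appendix: Proofs of Theorems

Several of the tools are borrowed. Lemma A.1 combines integration by parts, as in Schwinger–Dyson equations, with the positivity argument behind the first Griffiths inequality (Ginibre, 1970). We linearize quadratic forms by the Hubbard–Stratonovich Gaussian integral. The reduction to equal weights is modeled on Haagerup (1981) and Ball (1989). The use of anti-concentration to recover a factor lost in Markov's inequality is in the spirit of Talagrand (1995).

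Unsubscripted $c$ and $C$ are positive absolute constants, as are the constants implicit in $O(\cdot)$ and $\asymp$. We use three published results.

**(F1)** *Gaussian Brascamp–Lieb inequality* (Chen, Dafnis and Paouris, 2015, Theorem 1). Let $y_1,\dots,y_J$ be independent $N(0,P)$ vectors with $P\le I$, and let $y^{(i)}\in\mathbb R^J$ collect their $i$th coordinates. If $p_iP_{ii}\ge1$ and $f_i\ge0$, then
$$E\prod_if_i(y^{(i)})\le\prod_i\{Ef_i(y^{(i)})^{p_i}\}^{1/p_i}.$$

**(F2)** *Kolmogorov–Rogozin inequality* (Rogozin, 1961). Consider a sum of independent variables, $N$ of which give probability at most $1-\eta$ to every interval of length $\ell$. Then the sum gives probability at most $C/\sqrt{\eta N}$ to every such interval.

**(F3)** A log-concave density on $\mathbb R$ with mean zero and variance one is at least $c$ on $[-1/9,1/9]$ (Lovász and Vempala, 2007, Theorem 5.14).

**Proof of Lemma 2.1.** In $L^2[0,1]$,

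$$I\{u\le x\}-x=\sum_{j\ge1}\frac{2\cos\pi ju\,\sin\pi jx}{\pi j}.\tag{A.1}$$

Since $P\mathbf 1=0$, Parseval's identity gives $Q_P=\int_0^1\mathbf I(x)'P\,\mathbf I(x)\,dx$, where $\mathbf I(x)=(I\{U_i\le x\})_i$. The integrand is constant between consecutive order statistics and vanishes before the first. The spacings are independent of the ranks, and each has mean $1/(n+1)$. ∎

The next two lemmas concern a single class. For $m$ independent uniform variables $U_i$, put

$$c_j=\sum_{i=1}^m\cos\pi jU_i,\qquad Z_j=\sqrt{2/m}\,c_j,\qquad W=\sum_{j\ge1}\lambda_jZ_j^2,\qquad W^\perp=W-\lambda_1Z_1^2 .$$

Thus $c_0=m$, and $W\le m/3$ is the one-sample Cramér–von Mises statistic. Call $(\tau,\rho)$ *admissible* if $0<2\tau/3\le\rho\le\tau$ and $\rho<1$.

**Lemma A.1.** *(i) Let $\gamma_m=1-1/(2m)$. Then $\log Ee^{tW}\le\psi(\gamma_mt)/\gamma_m$ for $0\le t<t_*/\gamma_m$.*

*(ii) Let $(\tau,\rho)$ be admissible, let $\beta\in\mathbb R$, and put $H=\frac\rho2Z_1^2+\tau t_*W^\perp+\beta Z_1$. Then*

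$$\log Ee^H\le\Psi(\tau,\rho,\beta):=-\frac12\log(1-\rho)-\frac12\sum_{j\ge2}\log\Big(1-\frac\tau{j^2}\Big)+\frac{\beta^2}{2(1-\rho)} .$$

**Proof.** Fix $\vartheta\in[2/3,1]$. Put $\mu_1=\vartheta\lambda_1$, $\mu_j=\lambda_j$ for $j\ge2$, and $V=\sum_j\mu_jZ_j^2$. Both parts concern $H=tV+\beta Z_1$. In (i), $\vartheta=1$ and $\beta=0$. In (ii), $\vartheta=\rho/\tau$ and $t=\tau t_*$, so that $2t\mu_1=\rho$. By the reflection $u\mapsto1-u$ we may assume $\beta\ge0$. Write $\langle f\rangle=E(fe^H)/Ee^H$.

Write $f\succeq0$ if $f$ is a uniform limit of polynomials with nonnegative coefficients in the functions $\cos\pi ju_i$. This class is closed under sums, products and exponentiation. Its members have nonnegative integrals, because $2\cos a\cos b=\cos(a+b)+\cos(a-b)$. Since $H\succeq0$,

$$f\succeq0\quad\text{implies}\quad\langle f\rangle\ge0 .\tag{A.2}$$

*Step 1: integration by parts.* For $a\ge1$ let $D_a=\sum_i(\pi a)^{-1}\sin(\pi au_i)\,\partial/\partial u_i$. There are no boundary terms, so for Lipschitz $f$,

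$$\langle c_af+D_af+fD_aH\rangle=0 .\tag{A.3}$$

Direct differentiation gives $D_ac_b=-\frac b{2a}(c_{|a-b|}-c_{a+b})$.

Let $q(x)=\sum_i(I\{u_i\le x\}-x)$, so that $mW=\int q^2$ by (A.1). The derivative of $\int q^2$ in $u_i$ is minus the jump of $q^2$ at $u_i$, and $q'=-m$ between jumps. For $\xi(x)=\sin(\pi ax)/(\pi a)$, the identity $\int d(\xi q^2)=0$ therefore gives $mD_aW=\int\xi'q^2-2m\int\xi q$. Inserting (A.1), and using $V=W-(1-\vartheta)\lambda_1Z_1^2$, we obtain

$$D_aV=-2\mu_ac_a+\Gamma_a/m,\tag{A.4}$$

where

$$\pi^2\Gamma_a=2\sum_{b\ge1}\frac{c_bc_{a+b}}{b(a+b)}-\sum_{b=1}^{a-1}\frac{c_bc_{a-b}}{b(a-b)}+\frac{2(1-\vartheta)}a\,c_1\big(c_{a-1}I\{a\ge2\}-c_{a+1}\big).$$

*Step 2: positivity of the cubic term.* Let $\beta=0$. Take $f=2c_a$ in (A.3) and divide by $m$:

$$(1-2t\mu_a)\langle Z_a^2\rangle+\frac{\langle c_{2a}\rangle}m+\frac{2t}{m^2}\langle c_a\Gamma_a\rangle=1 .$$

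Let $w_a>0$ be summable, with $aw_a$ nonincreasing, and put $G=\sum_aw_ac_a\Gamma_a$. Since $\langle c_{2a}\rangle\ge0$,

$$\sum_aw_a(1-2t\mu_a)\langle Z_a^2\rangle+\frac{2t}{m^2}\langle G\rangle\le\sum_aw_a .\tag{A.5}$$

All the series converge absolutely and uniformly. Collecting terms,

$$\pi^2G=\sum_{a,b\ge1}\kappa_{ab}\,c_ac_bc_{a+b}-2(1-\vartheta)\sum_{b\ge1}\Big(\frac{w_b}b-\frac{w_{b+1}}{b+1}\Big)c_1c_bc_{b+1},$$

$$\kappa_{ab}=\frac{aw_a+bw_b-(a+b)w_{a+b}}{ab(a+b)}\ge\frac{w_a}{b(a+b)} .$$

The total coefficient of $c_1^2c_2$ is at least $w_1-w_2-\frac23(w_1-w_2/2)=(w_1-2w_2)/3\ge0$. For $b\ge2$, that of $c_1c_bc_{b+1}$ is at least $2w_1/\{b(b+1)\}-2w_b/(3b)$, which is nonnegative because $w_b\le w_1/b$. Hence $G\succeq0$.

*Step 3: proof of (ii).* Take $w_a=\mu_a/(1-2t\mu_a)$ in (A.5). Then $\frac d{dt}\log Ee^{tV}=\langle V\rangle\le\sum_aw_a$. Integration in $t$ proves (ii) for $\beta=0$.

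For $\beta\ge0$, take $a=1$ and $f=1$ in (A.3):

$$(1-\rho)\langle c_1\rangle+\frac tm\langle\Gamma_1\rangle+\frac\beta{\sqrt{2m}}\langle c_2\rangle=\beta\sqrt{m/2}.$$

The coefficient of $c_1c_2$ in $\pi^2\Gamma_1$ is $2\vartheta-1>0$, so $\Gamma_1\succeq0$. Therefore $\langle Z_1\rangle\le\beta/(1-\rho)$. Integration in $\beta$ completes the proof of (ii).

*Step 4: proof of (i).* Let $\vartheta=1$ and $\beta=0$. Put $o_j=\sum_{i\ne k}\cos\pi ju_i\cos\pi ju_k$, so that $m(Z_j^2-1)=2o_j+c_{2j}\succeq0$.

Expand $c_ac_bc_{a+b}$ as a sum over three sample indices. The terms with three equal indices sum to $(m+c_{2a}+c_{2b}+c_{2a+2b})/4$. The terms with exactly two equal indices sum to $(o_a+o_b+o_{a+b})/2$ plus a function $\succeq0$. The other terms are $\succeq0$. With $\zeta_j=\langle Z_j^2\rangle-1\ge0$, (A.2) gives

$$\langle c_ac_bc_{a+b}\rangle\ge\frac m4(1+\zeta_a+\zeta_b).$$

Write $\mathcal H_a$ for the $a$th harmonic number. We have $\sum_{b\ge1}1/\{b(a+b)\}=\mathcal H_a/a$ and $\sum_{b<a}1/\{b(a-b)\}=2\mathcal H_{a-1}/a$. Consequently $\sum_{a,b}\kappa_{ab}=2\sum_aw_a/a^2$ and $\sum_b\kappa_{ab}\ge w_a/a^2$. It follows that $\langle G\rangle\ge\frac m2\sum_aw_a\lambda_a\langle Z_a^2\rangle$, and (A.5) becomes

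$$\sum_aw_a(1-2\gamma_mt\lambda_a)\langle Z_a^2\rangle\le\sum_aw_a .$$

The choice $w_a=\lambda_a/(1-2\gamma_mt\lambda_a)$ gives $\langle W\rangle\le\psi'(\gamma_mt)$. Integrate in $t$. ∎

In Theorem 3.1 the role of the sample size is played by $1/P_{ii}$, which need not be an integer. The gain $\gamma_m<1$ lets us interpolate. Fix $J$, let $\phi=\sum_{j\le J}\sqrt{\lambda_j}\,g_je_j$ with independent standard normal $g_j$, and define

$$\psi_m(t)=\log E\Big(\int_0^1e^{\sqrt{2t/m}\,\phi(u)}du\Big)^m .$$

**Lemma A.2.** *For every real $m\ge1$ and $0\le t<t_*$, we have $\psi_m(t)\le\psi(t)$.*

**Proof.** Write $\psi(t)=t\{1/6+f(t)\}$, where $f(t)=\sum_{l\ge2}b_lt^{l-1}$ and $b_l=2^{l-1}l^{-1}\sum_j\lambda_j^l$. Then $b_2=1/90$, $b_3=4/2835$, $b_4=1/4725$ and $lb_l\le2b_2t_*^{2-l}$. The last bound gives $f'(s)\le b_2(t_*+s)/(t_*-s)$. The first three terms of $f(2t_*/5)$ sum to more than $0.029$. Hence

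$$b_2\le f'\le4b_2\ \text{ on }[0,3t_*/5],\qquad f(2t_*/5)>1/36 .\tag{A.6}$$

For an integer $k$, Gaussian integration shows that $e^{\psi_k(t)}=E\exp(t\sum_{j\le J}\lambda_jZ_j^2)$ for a sample of size $k$. By Lemma A.1(i), $\psi_k(t)\le t\{1/6+f(\gamma_kt)\}$.

Let $m=k+\theta$ with $0\le\theta<1$. Let $N$ equal $k$ or $k+1$ with probabilities $1-\theta$ and $\theta$. Choose $t_N$ such that $E\sqrt{Nt_N}=\sqrt{mt}$. The function $\mathcal L(s)=\log\int e^{s\phi}$ is convex, so $m\mathcal L(\sqrt{2t/m})\le E_N\{N\mathcal L(\sqrt{2t_N/N})\}$. Hölder's inequality gives

$$\psi_m(t)\le E\psi_N(t_N)\le E\big[t_N\{1/6+f(\gamma_Nt_N)\}\big].\tag{A.7}$$

*Suppose that $t\le2t_*/5$.* Take $t_N=tN/m$, so that $\gamma_Nt_N=t(N-\frac12)/m\le3t_*/5$. It suffices to show that $E[N\{f(\gamma_Nt_N)-f(t)\}]\le0$. This is clear if $\theta\ge1/2$. Otherwise, by (A.6), the expectation is at most

$$\frac{tb_2}m\Big\{-k(1-\theta)(\tfrac12+\theta)+4(k+1)\theta(\tfrac12-\theta)\Big\}\le\frac{tb_2}m\Big(-\frac k2+\frac{k+1}4\Big)\le0 .$$

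*Suppose that $t>2t_*/5$.* Take $t_N=(1+\epsilon)t$, and put $\gamma=\gamma_{k+1}$. The constraint on $t_N$ gives

$$\epsilon=\frac{\operatorname{Var}\sqrt N}{(E\sqrt N)^2}\le\frac{(\sqrt{k+1}-\sqrt k)^2}{4\sqrt{k(k+1)}}\le\frac1{16k(k+1)}\le\frac{1-\gamma}8 .$$

Thus $\gamma(1+\epsilon)\le1$ and $\gamma(1+\epsilon)^2\le\gamma+2\epsilon\le1-6\epsilon$. Since $f$ is convex and $f(0)=0$, (A.7) and (A.6) give

$$\psi_m(t)/t\le(1+\epsilon)/6+(1-6\epsilon)f(t)\le1/6+f(t).\qquad∎$$

**Proof of Theorem 3.1.** Discard the zero rows and columns of $P$, and put $h_i=P_{ii}\in(0,1]$. Let $Q_P^J$ be the sum of the first $J$ terms of $Q_P$. With $y_j$ as in (F1),

$$Ee^{tQ_P^J}=E\exp\Big(\sum_{j\le J}\sqrt{2t\lambda_j}\,y_j'\mathbf e_j\Big)=E\prod_i\int_0^1\exp\Big(\sum_{j\le J}\sqrt{2t\lambda_j}\,y^{(i)}_je_j(u)\Big)du .$$

Apply (F1) with $p_i=1/h_i$, and then Lemma A.2:

$$\log Ee^{tQ_P^J}\le\sum_ih_i\psi_{1/h_i}(t)\le\operatorname{tr}(P)\psi(t).$$

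Let $J\to\infty$, using monotone convergence. The claim for $T_P$ follows from Lemma 2.1 and Jensen's inequality. ∎

Theorem 3.2 requires a local version of Lemma A.1. Let $Z_{r1}$, $W_r$, $W_r^\perp$ and $H_r$ be the quantities above for class $r$, with common $(\tau,\rho)$ and linear coefficient $\beta_r$. From now on $\beta=(\beta_1,\dots,\beta_R)$, and

$$S=\sum_rW_r,\qquad H_\beta=\sum_rH_r,\qquad\Psi_\beta=\sum_r\Psi(\tau,\rho,\beta_r).$$

**Lemma A.3.** *If $(\tau,\rho)$ is admissible and $\rho\le0.99$, then for every interval $\mathcal I$ of length one,*

$$E(e^{H_\beta};\,S\in\mathcal I)\le\frac{Ce^{\Psi_\beta}}{\sqrt{R+|\beta|^2}} .$$

**Proof.** Let $\tilde{\mathbb P}$ be the probability with density proportional to $e^{H_\beta}$. The classes remain independent under it. Put $\Delta_r=\Psi(\tau,\rho,\beta_r)-\log Ee^{H_r}\ge0$ and $\Delta=\sum_r\Delta_r$. We must show that

$$\tilde{\mathbb P}(S\in\mathcal I)\le Ce^\Delta(R+|\beta|^2)^{-1/2}.$$

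Put $z_r=\beta_r/(1-\rho)$, $A_r^2=(Z_{r1}-z_r)^2+W_r^\perp$ and $A^2=\sum_rA_r^2$. Apply Lemma A.1(ii) at $(\tau+\epsilon,\rho+\epsilon,\beta_r-\epsilon z_r)$ with $\epsilon=1/200$. The exponent changes by at least $\epsilon(A_r^2-z_r^2)/2$, while $\Psi$ changes by $O(1)-\epsilon z_r^2/2$. This gives the first of the following bounds, and Jensen's inequality gives the second:

$$\tilde Ee^{A_r^2/400}\le Ce^{\Delta_r},\qquad\tilde EA_r^2\le C(1+\Delta_r).\tag{A.8}$$

*Case 1: $|\beta|^2>C_1R$,* where $C_1\ge1$ is an absolute constant chosen below. Work in class $r$, with $m=n_r$, and let $\mathcal D_r=\sqrt{2/m}\,D_1$. For $\vartheta=1$, the Cauchy–Schwarz inequality gives $|\Gamma_1|\le m(W_rW_r^\perp)^{1/2}$. By (A.4) and $W_r\le m/3$,

$$\mathcal D_rW_r=-2\lambda_1Z_{r1}+O(A_r),\qquad\mathcal D_rZ_{r1}=-1+c_2/m .$$

We have $|Z_{r1}|\le\sqrt{2m}$, $|c_2|\le\min(m,C\sqrt m\,A_r)$ and $|\beta_r|\le|Z_{r1}|+A_r$. Therefore $(|Z_{r1}|+|\beta_r|)|c_2|/m=O(A_r)$. Since $H_r=\tau t_*W_r+\frac{\rho-\tau}2Z_{r1}^2+\beta_rZ_{r1}$, it follows that

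$$\Lambda_r:=Z_{r1}+\mathcal D_rH_r=(1-\rho)Z_{r1}-\beta_r+O(A_r)=O(A_r).$$

By (A.3), $\tilde E\Lambda_r=0$. Moreover,

$$\Xi:=-\sum_r\beta_r\mathcal D_rW_r\ge2\lambda_1|\beta|^2-C|\beta|A .$$

Let $g(s)$ be the length of $\mathcal I\cap(-\infty,s]$. The variable $S$ has no atoms, so (A.3) gives $\tilde E(\Xi;\,S\in\mathcal I)=\tilde E\{g(S)\sum_r\beta_r\Lambda_r\}$. As $0\le g\le1$,

$$\lambda_1|\beta|^2\,\tilde{\mathbb P}(S\in\mathcal I)\le\tilde E\Big|\sum_r\beta_r\Lambda_r\Big|+\tilde E\big(C|\beta|A-\lambda_1|\beta|^2\big)_+ .$$

By independence and (A.8), the first term on the right is at most $C|\beta|\sqrt{1+\Delta}$. The second integrand vanishes unless $A\ge c|\beta|$. On that event it is at most $CA^2\le C\exp(A^2/400-c|\beta|^2)$. By (A.8), its expectation is at most $C^{R+1}e^{\Delta-c|\beta|^2}$, and this is at most $Ce^\Delta$ once $C_1$ is large. Thus $\tilde{\mathbb P}(S\in\mathcal I)\le Ce^\Delta/|\beta|$.

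*Case 2: $|\beta|^2\le C_1R$.* At least $R/2$ classes have $\beta_r^2\le2C_1$. In such a class the tilted density is at least $\exp\{H_r-\Psi(\tau,\rho,\beta_r)\}\ge c$ on the event $\{W_r\le1\}$. This event has null probability at least $5/6$.

The null laws of $W$, for $m=1,2,\dots$, have no atoms and converge to the atomless law of $K_1$. Hence there is an $\ell>0$ such that all of them give probability at most $1/2$ to every interval of length $\ell$. Under $\tilde{\mathbb P}$, each selected $W_r$ therefore avoids any such interval with probability at least $c$. Now (F2) gives $\tilde{\mathbb P}(S\in\mathcal I)\le C/\sqrt R$. ∎

**Proof of Theorem 3.2.** Put $d=R-1$. For $x\ge d/6$, define $t\in[0,t_*)$ by $d\psi'(t)=x$. Put $\tau=t/t_*$, $\delta=1-\tau$ and $\sigma^2=d\psi''(t)$. The series of $\psi$ shows that

$$\lambda_1d/\delta\le x\le d/(6\delta),\qquad\sigma\asymp\sqrt d/\delta .$$

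*Step 1: the limiting tail.* We claim that

$$\mathbb P(K_d\ge x)\ge\frac{c\,e^{d\psi(t)-tx}}{1+t\sigma}.\tag{A.9}$$

After tilting by $e^{tK_d}$, the variable $K_d$ has the law of $\sum_jw_j\chi_j^2(d)$, with $w_j=\lambda_j/(1-2t\lambda_j)$. Its mean is $x$ and its variance is $\sigma^2$. It suffices to show that its density is at least $c/\sigma$ on $[x,x+\sigma/9]$.

For $d\ge2$ this law is log-concave, and (F3) applies. For $d=1$ we have $w_1\asymp x\asymp\sigma$. By Markov's inequality, $\sum_{j\ge2}w_j\chi_j^2(1)<x$ with probability at least $w_1/x\ge c$. The density of $w_1\chi^2(1)$ is at least $c/\sigma$ on $(0,x+\sigma]$. This proves (A.9).

Taking $t=0$ in (A.9) proves (3.2) for all $x\le d/6$. Assume now that $x>d/6$.

*Step 2: reduction to a local bound.* The function $f(s)=\{1+t(s-x+\frac14)\}_+$ is convex and nondecreasing. By (2.1), $\mathbb P(T_n\ge x)\le Ef(T_n^*)$. It is therefore enough to prove

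$$Ef(T_n^*)\le\frac{Ce^{d\psi(t)-tx}}{1+t\sigma}.\tag{A.10}$$

The assertions about convex combinations then follow from the convexity of $f$ and of the exponential function. Since $f(s)\le e^{t(s-x+1/4)}$, Theorem 3.1 gives (A.10) when $t\sigma\le1$.

Put $Z=(Z_{r1})_{r\le R}$, $v=(\sqrt{n_r/n})_{r\le R}$ and $\bar Z=v'Z$. Let $\Pi$ be the projection onto $v^\perp$, and let $S^\circ=S-\lambda_1\bar Z^2$. For the MV design, $Q_P=\sum_j\lambda_j|\Pi(Z_{rj})_r|^2\le S^\circ\le S$. Lemma 2.1 gives

$$Ef(T_n^*)\le Ef(S^\circ)\le Ef(S).$$

Cover the support of $f$ by consecutive unit intervals. The suprema of $f(s)e^{-ts}$ over these intervals sum to at most $Ce^{-tx}/t$. So it suffices to show, for $S'=S$ or for $S'=S^\circ$, that

$$E(e^{tS'};\,y\le S'\le y+1)\le Ce^{d\psi(t)}/\sigma\qquad\text{for all }y\ge x-\tfrac14-\tfrac1t .\tag{A.11}$$

If $\tau\le0.99$, then $\psi(t)\le C$ and $\sigma\asymp\sqrt R$. In that case (A.11) for $S$ is Lemma A.3 with $\rho=\tau$ and $\beta=0$.

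*Step 3: the case $\tau>0.99$.* Here $x\ge100\lambda_1d$, so every $y$ in (A.11) is at least $x/2$. Put $\rho=0.8$, and let $\beta\sim N(0,(\tau-\rho)\Pi)$ be independent of the data. Gaussian integration gives

$$e^{tS^\circ}=e^{-\rho\bar Z^2/2}\,E_\beta e^{H_\beta}.$$

Split according to the events $k\le\lambda_1\bar Z^2<k+1$, $k\ge0$. On such an event, $S^\circ\in[y,y+1]$ implies $S\in[y+k,y+k+2]$, and $e^{-\rho\bar Z^2/2}\le e^{-ck}$. It remains to prove

$$E_\beta E(e^{H_\beta};\,y\le S\le y+1)\le Ce^{d\psi(t)}/\sigma\qquad\text{for all }y\ge x/2 .\tag{A.12}$$

Fix $\beta$, and put $L^2=R+|\beta|^2$ and $\epsilon=1/(10L)$. Both pairs $(\tau\pm\epsilon,\rho\pm\epsilon)$, with matching signs, satisfy the hypotheses of Lemma A.3. This change adds $\pm\epsilon t_*S$ to $H_\beta$. By Taylor's formula it adds $\pm\epsilon t_*M+O(\epsilon^2L^2)$ to $\Psi_\beta$, where

$$M=M_0+25\lambda_1|\beta|^2\asymp L^2,\qquad M_0=\lambda_1R\Big(5+\sum_{j\ge2}\frac1{j^2-\tau}\Big)\le12\lambda_1d\le\frac x8 .$$

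Choosing the sign of $y-M$ and applying Lemma A.3, we get

$$E(e^{H_\beta};\,y\le S\le y+1)\le Ce^{\Psi_\beta}\,\omega(M),\qquad\omega(M)=M^{-1/2}e^{-c|y-M|/\sqrt M}.$$

A Gaussian integral gives

$$E_\beta e^{\Psi_\beta}=e^{d\psi(t)}(1-\rho)^{-1/2}\prod_{j\ge2}(1-\tau/j^2)^{-1/2}\le Ce^{d\psi(t)} .$$

Reweight the law of $\beta$ by $e^{\Psi_\beta}$. It becomes $N(0,(\tau-\rho)(1-\rho)\delta^{-1}\Pi)$. Under this law $M=M_0+b\chi^2(d)$, with $0.95\lambda_1/\delta\le b\le\lambda_1/\delta$. We need only show that $\omega(M)$ has mean at most $C/\sigma$.

On $\{M\le y/2\}$ we have $\omega(M)\le Ce^{-c\sqrt y}\le C/x\le C/\sigma$. On $\{M>y/2\}$ we have $\chi^2(d)\ge d/8$, and in that range the density of $M$ is at most $C/(b\sqrt d)\le C/\sigma$. Finally, $\int_0^\infty\omega(M)\,dM\le C$, because $|y-M|/\sqrt M\ge|\sqrt y-\sqrt M|$. This proves (A.12). ∎

**Proof of Theorem 3.3.** Since $B_n\le n$, we may assume $n\ge60$. Order the sample so that $Y_1<\dots<Y_n$. Put $\mathbf g_l=(I\{i\le l\}-l/n)_{i\le n}$ and

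$$P=4\sin^2\Big(\frac\pi{2n}\Big)\sum_{l<n}\mathbf g_l\mathbf g_l' .$$

The sum is the pseudoinverse of the Laplacian of the path on $n$ vertices. Hence the nonzero eigenvalues of $P$ are $\sin^2(\frac\pi{2n})/\sin^2(\frac{\pi k}{2n})$ for $1\le k<n$. The largest is one, with unit eigenvector $v_i=\sqrt{2/n}\cos\{\pi(i-\frac12)/n\}$, and the others are at most $1/3$. Also $\operatorname{tr}P\le\pi^2/6$ and $0<h_i:=P_{ii}\le\pi^2/n<1/6$.

From the definitions, $T_P=4n^3(n+1)^{-1}\sin^2(\frac\pi{2n})B_n\ge\pi^2B_n-C$. On the other hand, $\pi^2B_\infty\ge\lambda_1\chi^2_{11}(1)$, so $\mathbb P(\pi^2B_\infty\ge x)\ge cx^{-1/2}e^{-t_*x}$ for $x\ge1$. By Lemma 2.1, $\mathbb P(T_P\ge x)\le E(Q_P-x+1)_+$. It therefore suffices to prove

$$\mathbb P(Q_P\ge x)\le Cx^{-1/2}e^{-t_*x}\qquad(x\ge1).\tag{A.13}$$

Write $Q_P=\lambda_1Z^2+Q_0$, where now $Z=v'\mathbf e_1$ and $Q_0\ge0$. Put $t=1.2t_*$. Then $e^{tQ_0}=E_\phi\exp\sum_i\phi_i(U_i)$, where

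$$\phi_i=\eta_ie_1+\sum_{j\ge2}\sqrt{2t\lambda_j}\,y_j^{(i)}e_j,$$

and $\eta\sim N(0,1.2(P-vv'))$ and the vectors $y_j\sim N(0,P)$ are independent.

*Step 1: an exponential bound.* Apply Lemma A.1(ii) with $\rho=0.95$ and $\beta=(1-\rho)z$, and use $2zZ_1\le z^2+Z_1^2$. For every sample size,

$$E\exp(zZ_1+\tau t_*W^\perp)\le Ce^{z^2/2}\qquad(z\in\mathbb R,\ 1.2\le\tau\le1.4).$$

Condition on $\eta$ and apply (F1), after truncating the series as before, with the integers $p_i=\lceil1/h_i\rceil$. These satisfy $1.2\le1.2p_ih_i\le1.4$. The last display, with sample size $p_i$, bounds the $i$th factor by $C^{1/p_i}\exp\{(zv_i+\eta_i)^2/2\}$. Since $v'\eta=0$ and $\sum_i1/p_i\le\pi^2/6$,

$$Ee^{zZ+tQ_0}\le Ce^{z^2/2}Ee^{|\eta|^2/2}\le Ce^{z^2/2}.\tag{A.14}$$

The last step holds because the covariance of $\eta$ has norm at most $0.4$ and bounded trace.

*Step 2: the missing factor.* As $|Z|\le\sqrt{2n}$, we consider $1\le z\le\sqrt{2n}$. Up to scaling and its first cosine term, $\phi_i$ is a Brownian motion minus its average. Thus $E\exp(c\|\phi_i\|_\infty^2/h_i)\le C$. By convexity and $\sum_ih_i\le\pi^2/6$, the event $\mathcal B=\{\sum_i\|\phi_i\|_\infty^2>C_2n\}$ has probability at most $Ce^{-cC_2n}$. Since $Q_0\le n/3$, for a large absolute constant $C_2$,

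$$E\big(e^{zZ+\sum_i\phi_i(U_i)};\,\mathcal B\big)\le\big\{\mathbb P(\mathcal B)\,Ee^{2zZ+4tQ_0}\big\}^{1/2}\le Ce^{-n}.$$

Fix $\phi\notin\mathcal B$. Under the tilt $\exp\{zZ+\sum_i\phi_i(U_i)\}$ the $U_i$ are independent. At least $n/4$ indices satisfy both $|v_i|\ge(2n)^{-1/2}$ and $\|\phi_i\|_\infty^2\le4C_2$. For these indices the tilted density of $U_i$ is bounded by $C$, because $|zv_i|\le2$. By (F2) with $\ell=c/\sqrt n$, the tilted probability that $Z$ lies in any given interval of length $1/z$ is at most $C/z$.

Sum over consecutive intervals of this length starting at $z$, and use (A.14):

$$E(e^{tQ_0};\,Z\ge z)\le Ce^{-z^2}\big(z^{-1}e^{z^2/2}+e^{-n}\big).$$

By symmetry, and by (A.14) at $z=0$, we obtain $E(e^{tQ_0};\,|Z|\ge z)\le Ce^{-z^2/2}/(1+z)$ for all $z\ge0$. Finally, split according to $k\le Q_0<k+1$:

$$\mathbb P(Q_P\ge x)\le C\sum_{k\ge0}e^{-1.2t_*k}\,\frac{e^{-t_*(x-k-1)_+}}{1+\sqrt{(x-k-1)_+}}\le Cx^{-1/2}e^{-t_*x}.$$

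This is (A.13). ∎
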